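# Primal-dual algorithm for distributed optimization: Acceleration by nonconvex local costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether nonconvex local costs can make a distributed primal-dual algorithm faster. The global cost, the network and the gains are fixed, and only the split of the cost among the agents is changed. When the gradient gain is small, every convex split has a time constant of order at least $1/\mu$, where $\mu$ is the strong convexity modulus of the global cost. We construct zero-sum quadratic perturbations that make some local costs concave and reduce the time constant to order $1/\sqrt\mu$. The result is global, covers nonquadratic and heterogeneous costs, and carries over to the Euler iteration. For a sufficiently large proportional gain, such perturbations exist on every connected undirected graph and on every strongly connected digraph with an even number of agents. The exponent $1/2$ is optimal, and our design conditions are necessary apart from their boundary cases.

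## 1 Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information with neighbors. One of the basic methods is the primal-dual flow [1, 2, 3]. Its behavior is determined by the network, the gains and the local costs. The first two are routinely tuned, while the local costs are regarded as data.

However, the problem fixes only the sum of the local costs. Privacy mechanisms exploit this by adding functions that cancel over the network, which may destroy local convexity [4]. Motivated by privacy perturbations, Li, Antsaklis and Lin [5] wrote the flow as a Lur'e system and showed that the network can compensate for the resulting shortage of passivity, even over weight-unbalanced digraphs. Exponential convergence without local convexity was also obtained for related algorithms in [6, 7], and Lee and Shim [8] showed that strong coupling recovers the centralized rate. In these works nonconvexity is an obstacle, and the algorithms without momentum are certified to be no faster than centralized gradient descent.

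Faster rates have been obtained by changing the algorithm. Methods built on Nesterov's momentum [9] attain the optimal complexity over undirected graphs [10, 11], and have been developed for unbalanced digraphs [12] and in continuous time [13]. Speedups due to decentralization itself were studied by performance estimation in [14]. To our knowledge, the split of the cost has not been considered as a source of acceleration.

We therefore ask whether a nonconvex split can be faster than all convex splits for the algorithm of [5], and by how much. Our contributions are as follows.

- We show that a zero-sum quadratic perturbation, called a mask, raises the rate from order $\mu$ to order $\sqrt\mu$, without additional states or messages. In the same range of gains, no convex split achieves this.
- We give finite-dimensional conditions for a mask to accelerate the algorithm, construct such masks, and prove a converse. For two agents, the threshold for acceleration is $\alpha=(1+\sqrt2)\sqrt\beta$, where $\alpha$ and $\beta$ are the proportional and integral gains.
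- We show that the Euler iteration, with a mask and Chebyshev gossip, matches the gradient and communication lower bounds of [10] up to absolute constants. These complexities were first attained in [11] by a method with explicit momentum.

Section 2 collects preliminaries, and Section 3 states the problem. Section 4 contains the results and proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

This section fixes the notation and recalls some standard facts.

*Graph theory:* Let $L$ be the Laplacian of a strongly connected weighted digraph with $N\ge2$ nodes. Zero is a simple eigenvalue, $L\mathbf 1=0$, and the other eigenvalues have positive real parts. There is a positive vector $r$ with $r^\top L=0$ and $r^\top\mathbf 1=1$ [5, Lemma 1]. The range of $L$ is $\mathcal X=\{x\in\mathbb R^N:r^\top x=0\}$, and $L$ is invertible on $\mathcal X$.

*Notation:* The Euclidean norm is $|\cdot|$. For stacked vectors with blocks in $\mathbb R^m$, let $\langle x,y\rangle=\sum_i r_ix_i^\top y_i$. The norm $\|\cdot\|$ and the adjoint $(\cdot)^*$ refer to this inner product. Matrices of size $N$ act blockwise. For $a\in\mathbb R^N$ and $p\in\mathbb R^m$, we write $ap=a\otimes p$ and $a^*x=\sum_ir_ia_ix_i$. Finally, $\bar x=\mathbf 1^*x$ and $x_\perp=\Pi_\perp x=x-\mathbf 1\bar x$.

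*Convex analysis:* If $\nabla\varphi$ is $\ell$-Lipschitz, then
$$|\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x)|\le\tfrac\ell2|y-x|^2. \tag{1}$$
If $\varphi$ is also convex and nonnegative, then [9]
$$|\nabla\varphi(x)-\nabla\varphi(y)|^2\le\ell\,(\nabla\varphi(x)-\nabla\varphi(y))^\top(x-y),\qquad|\nabla\varphi|^2\le2\ell\varphi. \tag{2}$$

*Dissipativity:* A dissipation inequality bounds the derivative of a storage function by a supply rate. As in classical multiplier theory [15], our supply rates involve derivatives of the loop signals. The storage functions of the subsystems may be indefinite, but their sum will be nonnegative. All signals are locally Lipschitz in time, and differential relations hold almost everywhere.

## 3 Formulation and algorithm

Consider the problem of minimizing $\tilde f(x)=\sum_{i=1}^Nf_i(x)$ over $\mathbb R^m$.

**Assumption 1.** Each $f_i$ is convex with $r_il$-Lipschitz gradient, and $\tilde f$ is $\mu$-strongly convex.

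**Assumption 2.** The digraph is strongly connected.

Let $x^\star$ be the minimizer, $\kappa=l/\mu\geq 1$, and $\ell=\gamma l$. With positive gains $\alpha,\beta,\gamma$, the algorithm of [5] is
$$\dot x_i=-\frac{\gamma}{r_i}\nabla f_i(x_i)-(Lz)_i-\alpha(Lx)_i,\qquad\dot z=\beta Lx. \tag{3}$$
A *mask* is a vector $h\in\mathcal X$. Running (3) with the mask $h$ means replacing $f_i$ by
$$f_i^h(x)=f_i(x)+\frac{r_ih_i}{2\gamma}|x|^2. \tag{4}$$

**Remark 1.** The masked costs still sum to $\tilde f$, and $f_i^h$ is strongly concave if $h_i<-\ell$. They belong to the class studied in [5]. Moreover, if $\nabla\tilde f$ is $\tilde l$-Lipschitz, then *every* convex split of $\tilde f$ satisfies Assumption 1 with $l=\tilde l/\min_ir_i$. Indeed, $\frac{\tilde l}2|x|^2-f_i=(\frac{\tilde l}2|x|^2-\tilde f)+\sum_{j\ne i}f_j$ is convex.

For a mask $h$, let $H=\operatorname{diag}\{h\}$, and define the following operators on $\mathcal X$:
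$$K=\beta L^2,\quad D=\Pi_\perp(\alpha L+H),\quad S=K-hh^*,\quad T(s)=s^2I+sD+S.$$
Put $a=K^{-1}h$, $b=(K^*)^{-1}h$, and
$$\tau=\langle b,Da\rangle,\qquad\sigma=\langle b,DK^{-1}Da\rangle-\langle b,a\rangle,\qquad\theta_i=\frac\sigma\tau-a_i-b_i,$$
where $\theta_i$ is defined when $\tau\neq0$.

**Definition 1.** A mask is *critical* if $\langle h,K^{-1}h\rangle=1$. A critical mask is *accelerating* if $\tau>0$, all $\theta_i>0$, and all nonzero roots of $\det T$ have negative real parts.

These conditions involve only $L$, $\alpha$, $\beta$ and $h$. They do not depend on the costs.

## 4 Main results

We first derive a Lur'e representation and bound the speed of convex splits. We then prove acceleration, construct masks, and establish optimality.

Run (3) with the mask $(1-\varepsilon)h$, where $0\le\varepsilon\le1$. The masked gradients sum to zero at $x^\star$, so there is an equilibrium $(\mathbf 1x^\star,z^\star)$. Write
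$$\tilde x=x-\mathbf 1x^\star=\mathbf 1y+u,\qquad u=x_\perp,\qquad v=L(z-z^\star).$$
Define
$$\varphi_i(y)=\frac\gamma{r_i}\big[f_i(x^\star+y)-f_i(x^\star)-\nabla f_i(x^\star)^\top y\big],\qquad g_i=\nabla\varphi_i(\tilde x_i).$$
Each $\varphi_i$ satisfies (1) and (2), and
$$F(y):=\sum_ir_i\varphi_i(y)=\gamma\big(\tilde f(x^\star+y)-\tilde f(x^\star)\big)\ge\tfrac{\gamma\mu}2|y|^2.$$
We place $H$ in the linear subsystem and the remainder of the mask in the feedback:
$$\Sigma:\ \ \dot{\tilde x}=-(\alpha L+H)\tilde x-v-w,\quad\dot v=Ku;\qquad\quad\Delta:\ \ w=g-\varepsilon H\tilde x.$$
The average and the disagreement satisfy
$$\dot y=-h^*u-\bar w,\qquad\dot u=-Du-hy-v-w_\perp. \tag{5}$$
Differentiating the second equation gives, for $\xi=(u,\dot u)$,
$$\dot\xi=A\xi+(0,\ h\bar w-\dot w_\perp),\qquad A=\begin{bmatrix}0&I\\-S&-D\end{bmatrix}. \tag{6}$$
The characteristic polynomial of $A$ is $\det T$.

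For $\Delta$, we use the storage function
$$U=\sum_ir_i\Big(\varphi_i(\tilde x_i)-\frac\varepsilon2h_i|\tilde x_i|^2\Big)-\langle w,u\rangle.$$
The functions $\varphi_i-\frac\varepsilon2h_i|\cdot|^2$ have weighted sum $F$. Their gradients are $\ell'$-Lipschitz, with $\ell'=\ell+\varepsilon\|h\|_\infty$. Differentiation and (1) give
$$\dot U=\Gamma:=\bar w^\top\dot y-\langle\dot w,u\rangle,\qquad|U-F(y)|\le\tfrac{\ell'}2\|u\|^2. \tag{7}$$

In Theorems 1–3, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $L,\alpha,\beta,h$. They may change from line to line.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha^2>4\beta$. There is $\ell_0>0$, depending only on $L,\alpha,\beta$, with the following property. If $\gamma l\le\ell_0$, then for every $x_0\in\mathbb R^m$ the unmasked dynamics (3) has a trajectory with $x(0)=\mathbf 1x_0$ and*
$$|\bar x(t)-x_0|^2\le2\gamma t\,\big(\tilde f(x_0)-\tilde f(x^\star)\big)\qquad\text{for all }t\ge0.$$

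**Proof.** Take $h=0$, so that $w=g$ and $\dot y=-\bar g$. The eigenvalues of $A$ are $-\lambda(\alpha\pm\sqrt{\alpha^2-4\beta})/2$, where $\lambda$ ranges over the nonzero eigenvalues of $L$. Thus $A$ is Hurwitz, and some positive definite quadratic form $W_0(\xi)$ satisfies $\dot W_0\le-2\|\xi\|^2+C\|\dot g\|^2$. By (7) and Young's inequality,
$$\dot U+\dot W_0\le-|\dot y|^2-\|\xi\|^2+C\|\dot g\|^2.$$
Since $\|\dot g\|^2\le\ell^2(|\dot y|^2+\|\dot u\|^2)$, the right side is at most $-\frac12|\dot y|^2$ for small $\ell$. For small $\ell$, (7) also gives $U+W_0\ge0$.

Choose $z(0)$ so that $v(0)=-g_\perp(0)$. Then $\xi(0)=0$, and hence $\int_0^\infty|\dot y|^2dt\le2F(y(0))$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Remark 2.** Let $\tilde f$ be quadratic with smallest Hessian eigenvalue $\mu$, and let $x_0-x^\star$ be a corresponding eigenvector. Then halving the error takes time at least $1/(4\gamma\mu)$. By Remark 1, this holds for every convex split of $\tilde f$ once $\gamma\tilde l\le\ell_0\min_ir_i$.

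Now let $h$ be accelerating. The kernel of $A$ is spanned by $(a,0)$. The functional $\pi(u_1,u_2)=b^*(Du_1+u_2)$ satisfies $\pi A=0$, because $b^*S=0$. Since $\pi(a,0)=\tau\ne0$, zero is an algebraically simple eigenvalue, and $A$ is Hurwitz on $\ker\pi$. Fix a positive definite quadratic form $Q$ on $\ker\pi$ whose derivative along $\dot e=Ae$ is at most $-\|e\|^2$. For $m>1$, we sum $Q$ over the coordinates.

Define
$$d=(d_1,d_2)=\Big(\frac{\sigma}{\tau^2}a-\frac1\tau K^{-1}Da,\ \frac a\tau\Big),\qquad p=-\frac{\pi(\xi)}\tau,\qquad e=\xi+(a,0)p-d\bar w.$$
Direct substitution gives $Ad=(a/\tau,-h)$, $\pi(d)=0$, and $\langle h,d_1\rangle=\sigma/\tau^2-1$. Hence $\pi(e)=0$, and (5)–(6) become
$$\begin{aligned}
\tau\dot p&=-\bar w+b^*\dot w,\\
\dot y&=p-\sigma\tau^{-2}\bar w-h^*e_1,\\
\dot e&=Ae-(0,\dot w_\perp)+\tau^{-1}(a,0)\,b^*\dot w-d\dot{\bar w},
\end{aligned} \tag{8}$$
where $e=(e_1,e_2)$. Put $\omega^2=|\bar w|^2+\|e\|^2$ and $\chi^2=|p|^2+\omega^2$. Then
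$$u=-ap+O(\omega),\qquad\dot u=O(\omega),\qquad\dot x=\mathbf 1p+O(\omega). \tag{9}$$
Thus the disagreement along $a$ stores a momentum variable $p$.

Let $\underline\theta=\min_i\theta_i$ and $k=\sigma/\tau-\underline\theta/2$. Then $\Theta=\operatorname{diag}\{k-a_i-b_i\}\succeq\frac12\underline\theta I$. For $\Sigma$, we take
$$W=\frac\tau2|p|^2-k\,p^\top\bar w+\Lambda Q(e),$$
with a constant $\Lambda>0$. The next theorem describes the two subsystems.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $h$ be accelerating.*

*i) For a suitable $\Lambda$, the subsystem $\Sigma$ satisfies*
$$\dot W\le-\Gamma-\langle\dot w,\Theta\dot x\rangle+C\|\dot w\|^2-c\,\omega^2.$$

*ii) The subsystem $\Delta$ satisfies $\langle\dot g,\dot x\rangle\ge0$ and*
$$\langle\dot w,\Theta\dot x\rangle\ge\tfrac12\underline\theta\langle\dot g,\dot x\rangle+\varepsilon|p|^2-C\varepsilon\omega^2,\qquad\|\dot w\|^2\le2\ell\langle\dot g,\dot x\rangle+C\varepsilon^2\chi^2.$$

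**Proof.** From (7)–(9),
$$\begin{aligned}
\Gamma&=p^\top\bar w-\sigma\tau^{-2}|\bar w|^2+\langle\dot w,ap\rangle+O\big(|\bar w|\|e\|+\omega\|\dot w\|\big),\\
\tfrac{d}{dt}\tfrac\tau2|p|^2&=-p^\top\bar w+\langle\dot w,bp\rangle,\\
\tfrac{d}{dt}(-kp^\top\bar w)&=k\tau^{-1}|\bar w|^2-k\langle\dot w,\mathbf 1p\rangle+O(\omega\|\dot w\|),\\
\tfrac{d}{dt}Q(e)&\le-\|e\|^2+C\omega\|\dot w\|.
\end{aligned}$$
In $\dot W+\Gamma$, the terms $p^\top\bar w$ cancel, and the other terms containing $p$ sum to $-\langle\dot w,\Theta\mathbf 1p\rangle$. Replacing $\mathbf 1p$ by $\dot x+O(\omega)$ yields
$$\dot W+\Gamma+\langle\dot w,\Theta\dot x\rangle\le-\frac{\underline\theta}{2\tau}|\bar w|^2-\Lambda\|e\|^2+C|\bar w|\|e\|+C(1+\Lambda)\omega\|\dot w\|,$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that the first three terms on the right are at most $-2c\omega^2$. Young's inequality then gives i).

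By (2), $|\dot g_i|^2\le\ell\,\dot g_i^\top\dot x_i$ for each $i$. Since $\Theta$ is diagonal, $\langle\dot g,\Theta\dot x\rangle\ge\frac12\underline\theta\langle\dot g,\dot x\rangle\geq0$. Criticality gives $\langle h,\Theta\mathbf 1\rangle=-\langle h,a\rangle-\langle h,b\rangle=-2$. Hence, by (9),
$$-\langle H\dot x,\Theta\dot x\rangle=2|p|^2+O(|p|\omega+\omega^2)\ge|p|^2-C\omega^2.$$
Both bounds in ii) follow from $\dot w=\dot g-\varepsilon H\dot x$. $\square$

We now prove acceleration. Let $\mathcal N=\|\tilde x\|^2+\|v\|^2$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $h$ be accelerating. There are $c_0,c,C>0$, depending only on $L,\alpha,\beta,h$, with the following property. If $\gamma l\le c_0^2$ and $0<\varepsilon\le c_0$, then every trajectory of (3) with the mask $(1-\varepsilon)h$ satisfies*
$$\gamma\big(\tilde f(\bar x(t))-\tilde f(x^\star)\big)+\|x_\perp(t)\|^2+\gamma\mu\,\mathcal N(t)\le C\,\mathcal N(0)\exp\Big(-c\min\Big\{\varepsilon,\frac{\gamma\mu}\varepsilon\Big\}t\Big). \tag{10}$$
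*In particular, $\varepsilon=\sqrt{\gamma\mu}$ gives the rate $c\sqrt{\gamma\mu}$. The same bound holds for the $n$th iterate of the explicit Euler scheme with step $0<\eta\le c_0$, where $t=n\eta$.*

**Proof.** Put
$$E=F(y)+\chi^2,\qquad\mathcal D=\langle\dot g,\dot x\rangle+\omega^2+\varepsilon|p|^2\ \ge\ \varepsilon\chi^2.$$
For small $c_0$, Theorem 2 and (7) give
$$\dot U+\dot W\le-c\mathcal D. \tag{11}$$

*Step 1: positivity.* By (2) and (9), $|\bar w|\le|\nabla F(y)|+\ell'\|u\|\le C\sqrt{\ell'E}$. Together with (7), this gives
$$U+W=F(y)+\tfrac\tau2|p|^2+\Lambda Q(e)+|\bar w|^2+O(\sqrt{\ell'}\,E).$$
Thus $U+W\asymp E$ for small $c_0$.

*Step 2: a cross term.* Let $\zeta=y+(1-\varepsilon)b^*v$ and $\varepsilon'=2\varepsilon-\varepsilon^2\in[\varepsilon,2\varepsilon]$. By (5),
$$\dot\zeta=-\bar w-\varepsilon h^*u=-\bar g.$$
By (2), $\|g\|\le\sqrt{2\ell F(y)}+\ell\|u\|\le C\sqrt E$. The second equation in (5) therefore gives
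$$v=-(1-\varepsilon)hy+O(\sqrt E),\qquad\zeta=\varepsilon'y+O(\sqrt E). \tag{12}$$
Convexity and $\varphi_i(0)=0$ imply $\varphi_i(\tilde x_i)\le g_i^\top\tilde x_i$. With (1), this yields $F(y)\le y^\top\bar g+\frac\ell2\|u\|^2$. Consequently, $J=y^\top\zeta-\frac{\varepsilon'}2|y|^2$ satisfies
$$\dot J=-y^\top\bar g+\dot y^\top(\zeta-\varepsilon'y)\le-\tfrac12F(y)+C\chi^2.$$
Also, by (12),
$$\tfrac14\varepsilon^2|y|^2-CE\le\varepsilon J\le C(\varepsilon^2|y|^2+E).$$

*Step 3: the flow.* Let $V=U+W+c_1\varepsilon J$, with a sufficiently small constant $c_1>0$. By (11) and Steps 1–2,
$$V\asymp E+\varepsilon^2|y|^2,\qquad\dot V\le-c\big(\mathcal D+\varepsilon F(y)\big)\le-c\,\varepsilon E. \tag{13}$$
Strong convexity gives $V\le C(1+\varepsilon^2/(\gamma\mu))E$. Hence $\dot V\le-c\min\{\varepsilon,\gamma\mu/\varepsilon\}V$. By (9) and (12), the left side of (10) is at most $CE$. Since $V(0)\le C\mathcal N(0)$, we obtain (10).

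*Step 4: the Euler scheme.* For a sequence $q$, interpret $\dot q$ as $(q^+-q)/\eta$, where $q^+$ is the next term. All linear identities above remain exact. The inequality $|\dot g_i|^2\le\ell\dot g_i^\top\dot x_i$ still holds by (2). Only the product and chain rules change. The difference quotient of a product $q_1^\top q_2$ acquires the term $\eta\dot q_1^\top\dot q_2$, and convexity gives
$$\eta^{-1}\big(\varphi_i(\tilde x_i^+)-\varphi_i(\tilde x_i)\big)\le g_i^\top\dot x_i+\eta\,\dot g_i^\top\dot x_i.$$
The additional contribution to $\dot V$ is therefore at most
$$C\eta\Big(\langle\dot g,\dot x\rangle+\|\dot w\|^2+\|\dot u\|^2+|\dot p|^2+\|\dot e\|^2+\varepsilon\|\dot x\|^2+\varepsilon|\bar g|^2\Big).$$
Each term in parentheses is $O(\mathcal D)$, by Theorem 2 ii), (8), (9), and $\bar g=\bar w+\varepsilon h^*u$. Thus (13) persists for small $\eta$, and (10) follows as before. $\square$

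**Remark 3.** As an interpretation, which is not used in the proofs, the slow motion resembles
$$\tau\ddot y+2\varepsilon\dot y+\sum_ir_i\nabla\varphi_i(y+\theta_i\dot y)=0.$$
This is the look-ahead model of Nesterov's method [16], with a separate look-ahead time for each agent. The cross term $J$ is adapted from the Lyapunov analysis of momentum methods [17]. The optimal rate requires the mask amplitude to be accurate to order $\sqrt{\gamma\mu}$, and (10) quantifies the effect of a more conservative amplitude.

We next construct accelerating masks.

**Theorem 4.** *Let Assumption 2 hold, and fix $\beta>0$.*

*i) Suppose that $L=L^*$, as for an undirected graph. Every nonzero mask has a critical multiple, which is accelerating for all sufficiently large $\alpha$. More explicitly, let $\rho$ be the smallest positive eigenvalue of $L$. Let $\phi$ be a corresponding eigenvector with $\|\phi\|=1$ and $\sum_ir_i\phi_i^3\ge0$, and put $\Phi=\|\phi\|_\infty$. Then $h=\sqrt\beta\rho\,\phi$ is accelerating whenever*
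$$\alpha>\big(\Phi+\sqrt{1+\Phi^2}\big)\sqrt\beta. \tag{14}$$

*ii) If $L$ has an eigenvalue $\lambda\ne0$ with $|\arg\lambda|<\pi/8$, then some mask is accelerating for all sufficiently large $\alpha$.*

*iii) The hypothesis of ii) holds whenever $N$ is even. For any $N$, it holds after one agent multiplies its incoming weights by a sufficiently large factor.*

**Proof.** i) Since $K\succ0$, a critical multiple exists. For it, $a=b$, $\langle a,Ka\rangle=1$, and
$$\langle u,Su\rangle=\langle u',Ku'\rangle\ge0,\qquad u'=u-\langle h,u\rangle a. \tag{15}$$
Suppose that $\alpha\rho>\|h\|_\infty$. Then $D\succ0$ and $\tau>0$. If $T(s)u=0$ for a complex vector $u\ne0$, then
$$s^2\|u\|^2+s\langle u,Du\rangle+\langle u,Su\rangle=0,$$
so $s=0$ or $\operatorname{Re}s<0$. The Cauchy–Schwarz inequality gives $\tau^2\le\langle Da,K^{-1}Da\rangle$. Hence
$$\theta_i\ge\tau-\|a\|^2/\tau-2a_i. \tag{16}$$
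This is positive for large $\alpha$, since $\tau\ge(\alpha\rho-\|h\|_\infty)\|a\|^2$.

For $h=\sqrt\beta\rho\phi$, put $t=\alpha/\sqrt\beta$. Then $a=\phi/(\sqrt\beta\rho)$ and $\tau\ge t/(\sqrt\beta\rho)$. It suffices that $t>\Phi$ and $t-1/t>2\Phi$, and both follow from (14).

ii) Let $\mathcal Z\subset\mathcal X$ be spanned by the real and imaginary parts of an eigenvector for $\lambda$. If $\lambda$ is real, take any nonzero $h\in\mathcal Z$. Otherwise, $L=(\operatorname{Re}\lambda) I+(\operatorname{Im}\lambda)\mathcal J$ on $\mathcal Z$, with $\mathcal J^2=-I$ and $\operatorname{tr}\mathcal J=0$. We can then choose a nonzero $h\in\mathcal Z$ with $\langle h,\mathcal Jh\rangle=0$. In both cases,
$$m_j:=\langle h,L^{-j}h\rangle=\|h\|^2\operatorname{Re}\lambda^{-j}>0,\qquad j=1,\dots,4.$$
Scale $h$ so that $m_2=\beta$, which makes it critical. As $\alpha\to\infty$,
$$\tau=\alpha m_3/\beta^2+O(1),\qquad\sigma=\alpha^2m_4/\beta^3+O(\alpha). \tag{17}$$
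Since $a$ and $b$ do not depend on $\alpha$, eventually $\tau>0$ and all $\theta_i>0$.

It remains to locate the $2N-2$ roots of $\det T$. Locally uniformly in $s$,
$$\alpha^{-2}T(\alpha s)\to s(sI+L),\qquad\beta^{-1}T(\beta s/\alpha)\to L(sI+M),$$
where $M=L-\beta^{-1}L^{-1}hh^*$. By Hurwitz's theorem, $N-1$ roots divided by $\alpha$ tend to the eigenvalues of $-L|_{\mathcal X}$. The other $N-1$ roots, multiplied by $\alpha/\beta$, tend to those of $-M$.

The operator $M$ preserves $\mathcal Z$ and agrees with $L$ on $\mathcal X/\mathcal Z$. Also, $a\in\mathcal Z$ and $Ma=0$. If $\dim\mathcal Z=2$, its other eigenvalue on $\mathcal Z$ is
$$\operatorname{tr}M|_{\mathcal Z}=2\operatorname{Re}\lambda-m_1/m_2=|\lambda|^2m_3/m_2>0.$$
Thus all but one of the roots of $\det T$ have negative real parts for large $\alpha$. The remaining root is zero, by criticality.

iii) If $N$ is even, then $\mathcal X$ has odd dimension. Hence $L|_{\mathcal X}$ has a real eigenvalue, which is positive. For any $N$, multiply the first row of $L$ by $t$. After division by $t$, the new Laplacian tends to a matrix with the simple eigenvalue $L_{11}>0$. A simple real eigenvalue stays real under small real perturbations. $\square$

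**Remark 4.** For undirected paths, cycles and rectangular grids with unit weights, one can take $\Phi\le\sqrt2$. Then $\alpha>(\sqrt2+\sqrt3)\sqrt\beta$ suffices for every network size. This includes the gains $\alpha=5$, $\beta=1$ used in [5].

We turn to the converse. Fix $L,\alpha,\beta,\gamma,l$, and consider the scalar costs $f_i(x)=\frac12r_iq_ix^2$ with $q\in[0,l]^N$ and $\bar q\ge\mu$. With any mask, the dynamics of $(\tilde x,v)$ is linear. Its rate is the negative of its spectral abscissa. Let $R(\mu)$ be the supremum, over all masks, of the worst rate over these costs.

**Theorem 5.** *Under Assumption 2, $\limsup_{\mu\to0}R(\mu)/\sqrt\mu<\infty$. Moreover, $\limsup_{\mu\to0}R(\mu)/\mu<\infty$ unless there is a critical mask for which $\tau>0$, all $\theta_i\ge0$, and $\det T$ has no root with positive real part.*

**Proof.** Suppose that $\mu_n\to0$ and that masks $h_n$ have worst rates $R_n$ with $R_n/\mu_n\to\infty$. The characteristic polynomial for a mask $h$ and curvatures $q$ is
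$$P_{h,q}(s)=s^{-1}\det\big(s^2I+s(\alpha L+H+\gamma\operatorname{diag}\{q\})+\beta L^2\big).$$
Block elimination in $\operatorname{span}\{\mathbf 1\}\oplus\mathcal X$ gives
$$P_{h,0}(s)=s\det T(s),\qquad P_{h,q}(0)=\gamma\bar q\det K. \tag{18}$$

The masks $h_n$ are bounded. Otherwise, along a subsequence, the system matrices divided by $\|h_n\|$ would tend to $\operatorname{diag}\{-\hat h,0\}$ for a nonzero mask $\hat h$. This limit has a positive eigenvalue, contradicting $R_n>0$. We may thus assume $h_n\to h$. By continuity, $P_{h,q}$ has no root with positive real part for any $q\in[0,l]^N$.

Let $j$ be the multiplicity of zero as a root of $P_{h,0}$. Exactly $j$ roots of $P_{h_n,\mu_n\mathbf 1}$ tend to zero, and by (18) their product is $O(\mu_n)$. Therefore
$$R_n=O(\mu_n^{1/j}). \tag{19}$$
It follows that $j\ge2$. Since $\det T(0)=(1-\langle h,a\rangle)\det K$, the mask $h$ is critical.

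Put $B(s)=s^2I+sD+K$ and $Y(s)=sB(s)^{-1}\Pi_\perp$. Expanding at zero,
$$\psi(s):=s-h^*Y(s)h=\tau s^2-\sigma s^3+O(s^4).$$
Since $P_{h,0}=\psi\det B$, the function $\psi$ vanishes to order $j$. The block inversion formula gives
$$\big(sI+\alpha L+H+\beta L^2/s\big)^{-1}=Y+\psi^{-1}(\mathbf 1-Yh)(\mathbf 1^*-h^*Y).$$
Now let only agent $i$ have nonzero curvature, with $\gamma r_iq_i=t>0$. By the matrix determinant lemma,
$$P_{h,q}(s)=\det B(s)\,\Big[\psi(s)+t\big(1-(a_i+b_i)s+O(s^2)\big)\Big].$$
As $t\downarrow0$, its $j$ small roots approach zero along $j$ equally spaced directions. If $j\ge3$, or if $j=2$ and $\tau<0$, one direction lies in the open right half-plane. Hence $j=2$ and $\tau>0$.

The two small roots then solve $\tau s^2(1-\theta_is+O(s^2))=-t$. Their real parts are $-\theta_it/(2\tau)+O(t^{3/2})$, so $\theta_i\ge0$. This proves the second claim. If the first claim failed, we could choose the sequence with $R_n/\sqrt{\mu_n}\to\infty$, contradicting (19) with $j=2$. $\square$

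Finally, we make the dependence on an undirected network explicit. Let $\kappa_G$ be the ratio of the largest to the smallest positive eigenvalue of $L$.

**Corollary 1.** *Let Assumption 1 hold on a connected undirected graph. Replace $L$ in (3) by a suitable polynomial in $L$ of degree at most $\lceil\sqrt{\kappa_G}\rceil$. There are gains, an Euler step and a mask, depending only on $L,l,\mu$, such that, for every $\delta\in(0,\frac12)$,*
$$\tilde f(\bar x)-\tilde f(x^\star)+l\|x_\perp\|^2\le\delta\,l\,\mathcal N(0)$$
*after $O(\sqrt\kappa\log\frac1\delta)$ gradient evaluations per agent and $O(\sqrt{\kappa\kappa_G}\log\frac1\delta)$ communication rounds. The implied constants are absolute.*

**Proof.** We use Chebyshev gossip as in [10]. For $\kappa_G>1$, the Chebyshev polynomial of degree $\lceil\sqrt{\kappa_G}\rceil$ is at least $\cosh2>3$ at $(\kappa_G+1)/(\kappa_G-1)$. After shifting and scaling, we obtain a polynomial that vanishes at zero and maps the positive spectrum of $L$ into $[1,2]$. For $\kappa_G=1$, a scaling suffices. Call the resulting matrix $L$ again, and take $\beta=1$, so that $I\preceq K\preceq4I$.

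The proofs of Theorems 2, 3 and 4 i) do not use the signs of the entries of $L$. The constants in Theorem 3 depend only on upper bounds for
$$\|D\|,\quad\|K\|,\quad\|K^{-1}\|,\quad\|h\|_\infty,\quad\|a\|_\infty,\quad\|b\|_\infty,\quad1/\tau,\quad1/\underline\theta,$$
and on upper and lower bounds for $Q$. We bound all of these absolutely.

The partial coloring lemma of Lovett and Meka [18, Theorem 4] implies the following. If $n_j\in\mathbb R^N$, $t_j\ge0$ and $\sum_j\exp(-t_j^2/16)\le N/16$, then some $h^0\in[-1,1]^N$ satisfies $|n_j^\top h^0|\le t_j|n_j|$ for all $j$ and has at least $N/2$ entries of modulus at least $1/2$.

For $N\ge23$, apply it to $\mathbf 1$ with threshold $0$ and to the rows of $K^{-1}\Pi_\perp$ with threshold $8$. This gives a mask with $\|K^{-1}h^0\|_\infty\le8$ and $\langle h^0,K^{-1}h^0\rangle\ge1/32$. Its critical multiple $h$ satisfies
$$\|h\|_\infty\le10,\qquad\|a\|_\infty\le46.$$
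For $N\le22$, every critical mask satisfies these bounds, since $\|h\|\le2$ and $\|a\|\le1$.

Take $\alpha=410$. Since $\frac14\le\|a\|^2\le1$, we have $D\succeq400I$ and $\tau\ge100$. By (16), $\underline\theta>7$, so $h$ is accelerating.

The form $\|e_1+e_2\|^2+\langle e_1,(S+D-I)e_1\rangle$ is uniformly equivalent to $\|e\|^2$. Its derivative along $\dot e=Ae$ is
$$-2\langle e_2,(D-I)e_2\rangle-2\langle e_1,Se_1\rangle.$$
Write $e_1=e_1'+ta$ as in (15). On $\ker\pi$, we have $\tau t=-\langle a,De_1'+e_2\rangle$. The derivative is therefore at most $-c\|e\|^2$ with $c$ absolute, and a fixed multiple of this form serves as $Q$. Now apply Theorem 3 with $\gamma=c_0^2/l$, $\varepsilon=\sqrt{\gamma\mu}$ and $\eta=c_0$. $\square$

## 5 Numerical examples

The following examples can be checked by hand.

Consider first two agents joined by an undirected edge of unit weight. The only critical masks are $\pm2\sqrt\beta\,(1,-1)$. With $t=\alpha/\sqrt\beta$, both have
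$$\underline\theta=\frac{t-1/t-2}{2\sqrt\beta}.$$
If $\alpha>(1+\sqrt2)\sqrt\beta$ and $\gamma l$ is small, Theorems 3–5 give $R(\mu)\asymp\sqrt\mu$. If $\alpha<(1+\sqrt2)\sqrt\beta$, Theorem 5 shows that no mask improves on order $\mu$. Thus the convergence condition $\alpha>2\sqrt\beta$ of [5] does not suffice for acceleration.

To see the size of the effect, take $\alpha=5$, $\beta=1$, $f_1=f_2=\mu x^2/4$, and $\nu=\gamma\mu=10^{-6}$. With the mask $2(1-\varepsilon)(1,-1)$, the characteristic polynomial is
$$s^3+(10+2\nu)s^2+(8\varepsilon-4\varepsilon^2+10\nu+\nu^2)s+4\nu.$$
Without a mask, that is, for $\varepsilon=1$, the slowest root is $-10^{-6}$. For $\varepsilon=1.5\times10^{-3}$, the slowest roots are approximately $(-6\pm2\mathrm i)\times10^{-4}$. The rate increases by a factor of about $600$, while the fastest root stays near $-10$.

Finally, consider the directed triangle with unit weights. On $\mathcal X$, its Laplacian is $\sqrt3$ times a rotation through $\pi/6$. All critical masks have $\|h\|^2=6\beta$ and $m_4=-\beta/3$. By the expansion (17), they all have $\sigma<0$ once $\alpha$ is large. Since $\sum_ir_i\theta_i=\sigma/\tau$, Theorem 5 excludes acceleration for such $\alpha$. Hence the spectral hypothesis in Theorem 4 ii) cannot be removed.

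## 6 Conclusion

We studied how the split of a fixed global cost affects a distributed primal-dual algorithm. At small gradient gain, convex splits are limited to the speed of gradient descent. A nearly critical nonconvex split turns one disagreement mode into a momentum variable and attains the optimal square-root dependence on $\mu$, both for the flow and for its Euler iteration. The guarantee requires convex costs before masking and a mask computed from the network. Its constants have not been optimized, and the boundary cases between Definition 1 and Theorem 5 remain undecided.

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," *Allerton Conference*, pp. 557–561, 2010.

[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Automatic Control*, vol. 59, pp. 781–786, 2014.

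[4] S. Gade and N. H. Vaidya, "Private optimization on networks," *American Control Conference*, 2018.

[5] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

[6] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization," arXiv:1912.12110.

[7] K. Chakrabarti and M. Baranwal, "On linear convergence of PI consensus algorithm under the restricted secant inequality," arXiv:2310.00419.

[8] S. Lee and H. Shim, "Blended dynamics approach to distributed optimization: Sum convexity and convergence rate," *Automatica*, vol. 141, 2022.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

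[11] D. Kovalev, A. Salim, and P. Richtárik, "Optimal and practical algorithms for smooth and strongly convex decentralized optimization," *NeurIPS*, 2020.

[12] Z. Song, L. Shi, S. Pu, and M. Yan, "Provably accelerated decentralized gradient methods over unbalanced directed graphs," *SIAM J. Optimization*, vol. 34, 2024.

[13] Z. Ren, L. Wang, and G. Shi, "Distributed Nesterov flows for multi-agent optimization," arXiv:2604.17311, 2026.

[14] Z. Chen, Z. Wang, and Y. Wang, "Accelerating optimization and machine learning through decentralization," arXiv:2604.19518, 2026.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[16] M. Muehlebach and M. I. Jordan, "A dynamical systems perspective on Nesterov acceleration," *ICML*, 2019.

[17] A. C. Wilson, B. Recht, and M. I. Jordan, "A Lyapunov analysis of accelerated methods in optimization," *J. Machine Learning Research*, vol. 22, 2021.

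[18] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Computing*, vol. 44, 2015. Theorem numbering follows arXiv:1203.5747.
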